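# A sharp count of the hidden units needed to approximate polynomial maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network with a smooth non-polynomial activation function and $D=\binom{n+d}{d}$ hidden units can approximate every polynomial map $\mathbb R^n\to\mathbb R^m$ of degree at most $d$ to any accuracy. As Chong (2020) emphasized, this number depends on neither the accuracy nor $m$. We determine how far it can be lowered when any number of layers is allowed. For a class of activation functions that includes tanh, the logistic function, softplus and GELU, the least number of hidden units is
$$(1+o(1))\big(2\sqrt{mD}-m\big)$$
as $d\to\infty$ with $n$ fixed, uniformly in $1\le m\le D$. Two hidden layers achieve this. We also show the following: (i) The bound $D$ is asymptotically optimal exactly when $m\ge(1-o(1))D$. (ii) For one input and one output, the least number of hidden units is within $4$ of $2\sqrt{d+1}$. (iii) For one output, fixed $d\ge2$ and $n\to\infty$, it has order $n^{\lceil d/2\rceil}$. For odd $d$, this exceeds the bound from counting weights by a factor of order $\sqrt n$.

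## 1 Introduction and Overview

A feedforward neural network alternates affine maps with a fixed activation function $\sigma$, applied coordinatewise. Usually the number of hidden units has to grow as the permitted error shrinks. Polynomial targets are an exception. If $\sigma$ is smooth and non-polynomial, then suitable divided differences of $\sigma$ converge to monomials, so a fixed number of units approximates a given polynomial arbitrarily well. This fact underlies the universal approximation theorem of Leshno et al. (1993) and the approximation rates of Mhaskar (1996).

Chong (2020, Thm. 3.1) stated the count in the following form. One hidden layer with $D=\binom{n+d}{d}$ units approximates every polynomial map of degree at most $d$ with $n$ inputs and $m$ outputs, whatever the accuracy and whatever $m$. He compared this with the larger count that results from the deep construction of Lin et al. (2017), and left the role of depth open. We ask for the least number of hidden units with the same property, over all depths.

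The target maps form a space of dimension $mD$, so for the usual activation functions a network needs at least $mD$ weights. With one hidden layer this forces $\frac{m}{m+n+1}(D-1)$ units, and Chong's bound has the right order. With more layers it forces only about $2\sqrt{mD}-m$ units. Such a count need not be attainable. Weights may be redundant, and over the reals a parametrization of full rank may cover only a small open set of targets.

Our main result is that, for fixed $n$ and large $d$, this count is attained asymptotically, for every $m\le D$ and every target. The square-root order is suggested by the algorithm of Paterson & Stockmeyer (1973). The exact asymptotics require that almost no weight be wasted. In particular, each product must cost a single unit, and when $m$ is comparable to $D$, the incoming and outgoing weights of a unit must encode different coefficients of the target.

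We also show that counting weights gives the wrong answer when the degree is odd and fixed and $n$ is large. In that regime we prove a stronger lower bound, valid at every depth, and match its order.

**Outline:** Section 2 fixes notation and recalls the tools we use. The theorems are stated in Section 3 and compared with earlier work in Section 4. Section 5 proves them, apart from two lemmas that are proved in the appendix. Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Notation and Definitions

Let $\mathbb N=\{0,1,2,\dots\}$. For $\alpha\in\mathbb N^n$, write $|\alpha|=\sum_i\alpha_i$ and $x^\alpha=\prod_i x_i^{\alpha_i}$. A finite set $\Lambda\subseteq\mathbb N^n$ is a *lower set* if $\alpha\in\Lambda$ and $\beta\le\alpha$ (coordinatewise) imply $\beta\in\Lambda$. Let $\mathcal P_\Lambda$ be the span of $\{x^\alpha:\alpha\in\Lambda\}$. This space is invariant under the dilations $x\mapsto tx$.

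Let $\mathcal P_{\le d}$ be the space of real polynomials in $n$ variables of degree at most $d$. Its dimension is $D=\binom{n+d}{d}$. We write $\mathcal P_{\le d}^m$ for the maps with $m$ coordinates in $\mathcal P_{\le d}$, and $T_dg$ for the Taylor polynomial of degree $d$ of $g$ at the origin.

Throughout, $\sigma:\mathbb R\to\mathbb R$ is continuous, and $X\subseteq\mathbb R^n$ is compact with non-empty interior. A *network of widths* $(N_1,\dots,N_L)$, where all $N_i\ge1$, is a map
$$\rho=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1 .$$
Here each $A_i:\mathbb R^{N_{i-1}}\to\mathbb R^{N_i}$ is affine, $N_0=n$ and $N_{L+1}=m$. The network has $N_1+\dots+N_L$ *hidden units*. Its *weights* are all the coefficients of the $A_i$, including biases. A map is *reachable* with given widths if it is a uniform limit on $X$ of networks of those widths.

**Definition 2.1.** $N_\sigma(n,d,m)$ is the least $N$ such that every $f\in\mathcal P_{\le d}^m$ is a uniform limit on $X$ of networks with at most $N$ hidden units. It is $\infty$ if there is no such $N$.

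The depth and widths may depend on $f$ and on the accuracy. By affine changes of variable, $N_\sigma$ does not depend on $X$.

We use one hypothesis on $\sigma$ for upper bounds and another for lower bounds.

**Definition 2.2.** The function $\sigma$ is *admissible* if there is a point $y_0$ near which $\sigma$ is $C^\infty$ and at which $\sigma^{(k)}(y_0)\ne0$ for all $k\ge1$. It is *tame* if it is definable in an o-minimal expansion of the real field.

A function that is analytic and non-polynomial on some interval is admissible, since its derivatives have only countably many zeros there. The logistic function, tanh, softplus, SiLU, ELU, GELU and arctan are therefore admissible. They are also tame (Wilkie, 1996; Speissegger, 1999).

Replacing $\sigma$ by $\sigma(y_0+\cdot)-\sigma(y_0)$ does not change the set of networks of given widths. For admissible $\sigma$ we therefore assume that $y_0=0$, that $\sigma(0)=0$, and that $\sigma$ is $C^\infty$ on an open interval $I\ni0$.

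### 2.2 Arguments involving dimension

We need four standard facts about o-minimal structures; see van den Dries (1998).

- **(T1)** Polynomial maps are definable. Definability is preserved by composition, differentiation, Boolean operations, projection and closure.
- **(T2)** The dimension of a definable set is not increased by definable maps and is unchanged by closure. The dimension of a finite union is the maximum of the dimensions. A definable subset of $\mathbb R^k$ with empty interior has dimension less than $k$ and Lebesgue measure zero.
- **(T3)** For each $d$, a definable function $\mathbb R\to\mathbb R$ is $C^d$ outside a finite set.
- **(T4)** If $A\subseteq\mathbb R^k\times\mathbb R$ is definable, then there is a $K$ such that every fibre $\{y:(p,y)\in A\}$ is a union of at most $K$ points and intervals.

We also use an elementary observation about minors. Suppose that the entries of finitely many matrices are polynomials in a parameter $p\in\mathbb R^k$, and that each matrix has full row rank for some $p$. Then all of them have full row rank simultaneously for a dense set of $p$.

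### 2.3 Background on finite differences

Let $\sigma$ be admissible. Whenever all the arguments on the left lie in $I$, the fundamental theorem of calculus gives
$$\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\,\sigma\Big(y+\sum_{i\in S}h_i\Big)=h_1\cdots h_k\int_{[0,1]^k}\sigma^{(k)}\Big(y+\sum_i\tau_ih_i\Big)\,d\tau. \tag{1}$$

For a lower set $\Lambda$ with $|\Lambda|\ge2$, let $\mathcal F(\Lambda,N)$ be the uniform closure on $X$ of the maps
$$\sum_{j=1}^Nc_j\,\sigma(u_j(x)),\qquad c_j\in\mathbb R^m,\quad u_j\in\mathcal P_\Lambda .$$
Clearly $\mathcal F(\Lambda,N)+\mathcal F(\Lambda,N')\subseteq\mathcal F(\Lambda,N+N')$. The next lemma is classical; cf. Mhaskar (1996) and Pinkus (1999).

**Lemma 2.3.** *Every map in $\mathcal P_\Lambda^m$ is reachable with one hidden layer of width $|\Lambda|-1$. Every map in $\mathcal F(\Lambda,N)$ is reachable with widths $(|\Lambda|-1,N)$.*

*Proof.* Take the units $\sigma(t\beta\cdot x)$ for $0\ne\beta\in\Lambda$. Given $0\ne\alpha\in\Lambda$, apply (1) with $y=0$ and with $\alpha_i$ increments equal to $tx_i$ for each $i$. The left side is a linear combination of our units. The right side, divided by $t^{|\alpha|}$, tends uniformly on $X$ to $\sigma^{(|\alpha|)}(0)x^\alpha$ as $t\to0$. Constants are supplied by biases. This proves the first claim, and the second follows from the continuity of $\sigma$. ∎

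## 3 Main Results

**Theorem 3.1.** *Let $\sigma$ be admissible and tame, and fix $n\ge1$. As $d\to\infty$,*
$$N_\sigma(n,d,m)=(1+o(1))\big(2\sqrt{mD}-m\big)\qquad\text{uniformly for }1\le m\le D,$$
*and networks with at most two hidden layers achieve this count. For all $n,d\ge1$ and $m\ge D-1$, we have $N_\sigma(n,d,m)=D-1$.*

The upper bound comes from two constructions, one for $m=o(D)$ and one for $m$ proportional to $D$. Neither needs tameness.

**Theorem 3.2.** *Let $\sigma$ be admissible.*

*(i) For all positive integers $n,d,m,s$, every $f\in\mathcal P_{\le d}^m$ is reachable with two hidden layers of widths*
$$N_1=s^n+n-1,\qquad N_2=m\binom{n+\lfloor d/s\rfloor}{n}.$$

*(ii) Fix $n\ge1$, $0<\mu<\nu<1$ and $\eta>0$. If $d$ is large enough and $m\le\mu D$, then every $f\in\mathcal P_{\le d}^m$ is reachable with two hidden layers of widths*
$$N_1\le\Big(\frac\mu\nu-\mu+\eta\Big)D,\qquad N_2\le(\nu+\eta)D.$$

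The last theorem shows that Theorem 3.1 does not extend to the regime of fixed degree.

**Theorem 3.3.** *Let $\sigma$ be admissible and tame, let $d\ge2$, and put $h=\lfloor d/2\rfloor$. For all $n\ge1$,*
$$\frac{\binom{n+d-1}{d}}{2\binom{n+h}{h}+d}\ \le\ N_\sigma(n,d,1)\ \le\ 2\binom{n+\lceil d/2\rceil}{n}.$$
*In particular, $N_\sigma(n,d,1)=\Theta(n^{\lceil d/2\rceil})$ for fixed $d$.*

## 4 Discussion

Since
$$2\sqrt{mD}-m=D-\big(\sqrt D-\sqrt m\big)^2,$$
Theorem 3.1 measures the slack in Chong's bound for each output dimension. Among bounds that do not depend on $m$, his can be improved by exactly one unit. For a given $m$, it is asymptotically optimal if and only if $m\ge(1-o(1))D$. For example, $m\approx D/4$ outputs require about $3D/4$ units, of which one third lie in the first layer. With one hidden layer, by contrast, $D$ is asymptotically optimal as soon as $m/n\to\infty$ (Lemma 5.1).

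Neither hypothesis on $\sigma$ can simply be dropped. Chong states his theorem for every continuous $\sigma$ that is not a polynomial of degree less than $d$, but this is too broad. A ReLU network on $[0,1]$ with one hidden layer of $N$ units is affine on some interval of length $1/(N+1)$, so its distance from $x^2$ is at least $1/(8(N+1)^2)$. For admissible $\sigma$ his count is valid by Lemma 2.3, and we use no result from his paper. As for tameness, Maiorov & Pinkus (1999) constructed an analytic sigmoidal function for which $O(n)$ units in two hidden layers approximate every continuous scalar function.

For one input our bounds are nearly exact. They also apply to the fitting of finite data.

**Corollary 4.1.** *Let $\sigma$ be admissible and tame.*

*(i) For every $d\ge1$, we have $2\sqrt{d+1}-4<N_\sigma(1,d,1)\le\lceil2\sqrt{d+1}\,\rceil$.*

*(ii) Fix $n$, and take any $M$ distinct points of $\mathbb R^n$. The least number of hidden units with which all labellings of these points by vectors in $\mathbb R^m$ can be fitted arbitrarily well is $(1+o(1))(2\sqrt{mM}-m)$ as $M\to\infty$, uniformly for $m\le M$.*

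*Proof.* Both lower bounds are given by Lemma 5.1. For the upper bound in (i), let $N=\lceil2\sqrt{d+1}\,\rceil$ and $s=\lfloor N/2\rfloor$. Then $s(N-s)=\lfloor N^2/4\rfloor\ge d+1$, so $\lfloor d/s\rfloor+1\le N-s$, and Theorem 3.2(i) applies. For (ii), choose a linear functional that separates the points, interpolate the labels by a univariate polynomial map of degree at most $M-1$, and apply Theorem 3.1 with one input. ∎

Thus $200$ tanh units approximate every univariate polynomial of degree $9999$, and $196$ do not, at any depth. One hidden layer needs at least $3333$.

The closest earlier idea is that of Paterson & Stockmeyer (1973). They evaluate a univariate polynomial with $O(\sqrt d)$ non-scalar multiplications by dividing exponents with remainder, and Theorem 3.2(i) uses the same splitting. Lovett (2011) obtained a square-root bound in several variables, up to a factor polynomial in $nd$. Since a multiplication can be simulated by four units (Lin et al., 2017), we do not regard the square-root order as new. Simulating these circuits gate by gate loses a constant factor, however, and does not produce the term $-m$.

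Other work on polynomial targets treats monomials and sparse polynomials (Rolnick & Tegmark, 2018), controls the size of the weights (De Ryck et al., 2021; Liu et al., 2026), or seeks exact shallow representations with a special activation function (Beknazaryan, 2022). For power activation functions, Kileel et al. (2019) and Dao & Rodriguez (2026) study which architectures fill the space of forms whose degree is determined by the depth. For finite data, Huang (2003) showed that $2\sqrt{(m+2)M}$ sigmoid units in two hidden layers suffice, and Corollary 4.1(ii) replaces this by the optimal asymptotics. We know of no earlier determination of the asymptotics of $N_\sigma$.

Two further ideas have known antecedents. A parametrization of full rank covers an open set, and one usually reaches every target by taking a difference of two covered points, which doubles the size (Blekherman & Teitler, 2015). See Buczyński & Michałek (2026) for recent work on this loss for three-way tensors. We avoid the doubling by finding a point of full rank at which the Taylor polynomial vanishes. The algebraic step in Theorem 3.3 adapts the degree-splitting and differentiation arguments of arithmetic complexity (Valiant et al., 1983; Baur & Strassen, 1983).

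## 5 A Local Approach for Counting Hidden Units

We start with the simplest ingredient, the standard count of weights.

**Lemma 5.1.** *Let $\sigma$ be tame and let $x_1,\dots,x_M\in\mathbb R^n$. Suppose that the vectors $(\rho(x_1),\dots,\rho(x_M))$, for networks $\rho$ with at most $N$ hidden units, are dense in $\mathbb R^{mM}$. Then*
$$N>2\sqrt{mM}-m-n-2.$$
*If networks with one hidden layer already give a dense set, then $N\ge\frac{m(M-1)}{m+n+1}$. The same bounds, with $M=D$, hold for networks that approximate every map in $\mathcal P^m_{\le d}$ on $X$.*

*Proof.* There are finitely many choices of widths. For each, the displayed vector is a definable function of the weights. By (T2), some choice has at least $mM$ weights. For that choice put $S=\sum_{i=0}^{L+1}N_i\le N+m+n$. Then
$$mM\le\sum_{i=1}^{L+1}N_i(N_{i-1}+1)\le\Big(\sum_{i\text{ even}}N_i\Big)\Big(\sum_{i\text{ odd}}N_i\Big)+S\le\frac{S^2}4+S<\Big(\frac S2+1\Big)^2.$$
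This gives the first bound. One hidden layer has at most $N(m+n+1)+m$ weights, which gives the second. Finally, $X$ contains $D$ points at which polynomials in $\mathcal P_{\le d}$ take arbitrary values. ∎

The next lemma is the core of the construction for many outputs. It solves a linear system with $rs$ unknowns and $ma$ equations, without requiring $s$ to divide $a$. Its polynomials are univariate.

**Lemma 5.2.** *Let $\psi=\sum_{k\ge0}\psi_kY^k$ be a real formal power series with all $\psi_k\ne0$. Let $m,r,s,a$ be positive integers with $r\ge m$ and $rs\ge ma$. Then there are $c_1,\dots,c_r\in\mathbb R^m$ and $u_1,\dots,u_r\in\operatorname{span}(x,\dots,x^s)$ such that the linear map*
$$\mathcal P_{\le s-1}^r\to\mathcal P_{\le a-1}^m,\qquad(v_1,\dots,v_r)\mapsto T_{a-1}\sum_{j=1}^rc_j\,\psi(u_j)\,v_j$$
*is surjective.*

The proof is in Appendix A. In several variables we apply the lemma to each line of exponents parallel to the first axis. Write $\alpha=(\alpha_1,\alpha')$, where $\alpha'$ is empty if $n=1$.

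**Corollary 5.3.** *Let $\sigma$ be admissible. Let $a\ge1$ and $r\ge m'\ge1$ be integers, put $\theta=m'/r$, and let*
$$\Lambda=\{\alpha\in\mathbb N^n:\ |\alpha'|<a,\ \ \alpha_1\le\lceil\theta(a-|\alpha'|)\rceil\}.$$
*Then $\Lambda$ is a lower set, it contains every $\alpha$ with $|\alpha|<\theta a$, and*
$$|\Lambda|\le\theta\binom{n+a-1}{n}+2a^{n-1}.$$
*Moreover, there are $c_1,\dots,c_r\in\mathbb R^{m'}$ and $u_1,\dots,u_r\in\mathcal P_\Lambda$ with $u_j(0)=0$ such that $(v_j)\mapsto T_{a-1}\sum_jc_j\sigma'(u_j)v_j$ maps $\mathcal P_\Lambda^r$ onto $\mathcal P_{\le a-1}^{m'}$.*

*Proof.* The first two claims follow from the definition and from $\theta\le1$. There are at most $a^{n-1}$ choices of $\alpha'$, and each contributes at most $\theta(a-|\alpha'|)+2$ elements. Since $\sum_{\alpha'}(a-|\alpha'|)=\binom{n+a-1}{n}$, the bound on $|\Lambda|$ follows.

Let the $u_j$ range over $\operatorname{span}(x_1,\dots,x_1^{\lceil\theta a\rceil})\subseteq\mathcal P_\Lambda$. Fix $\alpha'$ with $|\alpha'|<a$, and put $a'=a-|\alpha'|$ and $s'=\lceil\theta a'\rceil$. Restrict each $v_j$ to be $x^{(0,\alpha')}$ times a polynomial in $x_1$ of degree less than $s'$. After removing the factor $x^{(0,\alpha')}$, our map becomes that of Lemma 5.2, with parameters $m',r,s',a'$ and with $\psi$ the Taylor series of $\sigma'$. It is therefore surjective for some $(c_j,u_j)_j$.

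The matrix of each of these finitely many maps is polynomial in $(c_j,u_j)_j$. By Section 2.2, one choice works for all $\alpha'$. Summing over $\alpha'$ finishes the proof. ∎

The following lemma lets one unit deliver both a monomial and a product, with the help of relatively few shared units.

**Lemma 5.4.** *Let $\sigma$ be admissible, let $\Lambda$ be a lower set, and let $u\in\mathcal P_\Lambda$ satisfy $u(X)\subseteq I$. Let $\Gamma_1,\dots,\Gamma_k\subseteq\Lambda$ each have $b$ elements. For each $\gamma=(\gamma_1,\dots,\gamma_k)\in\Gamma_1\times\dots\times\Gamma_k$, take any $c_\gamma\in\mathbb R^m$ and $v_\gamma\in\mathcal P_\Lambda$. Then*
$$\sum_\gamma c_\gamma\Big(\sigma^{(k)}(u)\,x^{\gamma_1+\dots+\gamma_k}+\sigma'(u)\,v_\gamma\Big)\in\mathcal F\big(\Lambda,(b+1)^k\big).$$

*Proof.* Let $\delta>0$ be small. For each proper subset $S$ of $\{1,\dots,k\}$ and each choice of $(\gamma_i)_{i\in S}$, take the unit $\sigma(u+\delta\sum_{i\in S}x^{\gamma_i})$. For each full tuple $\gamma$, take the unit
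$$\sigma\Big(u+\delta\sum_{i=1}^kx^{\gamma_i}+\delta^kv_\gamma\Big)=\sigma\Big(u+\delta\sum_{i=1}^kx^{\gamma_i}\Big)+\delta^k\sigma'(u)v_\gamma+o(\delta^k).$$
There are $\sum_Sb^{|S|}=(b+1)^k$ units in all. For a given $\gamma$, form the alternating sum of the $2^k$ units belonging to its subtuples, and divide by $\delta^k$. By (1), the result tends uniformly on $X$ to the bracketed expression as $\delta\to0$. ∎

The last lemma, proved in Appendix B, turns uniform convergence into convergence of Taylor coefficients. Let $\sigma$ be tame, and let $E$ be a finite set outside which $\sigma$ is $C^d$. Call a point *regular* for a network if the input of each hidden unit either lies outside $E$ at that point or is constant near it. By induction on the layers, all units are $C^d$ near a regular point.

**Lemma 5.5.** *Let $\sigma$ be tame, and let $\rho_i$ be scalar networks of fixed widths that converge uniformly on $X$ to a polynomial $f$. Then there are points $\xi_i$, regular for $\rho_i$, such that $\partial^\alpha(\rho_i-f)(\xi_i)\to0$ for all $|\alpha|\le d$.*

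**Outline of strategy for proving Theorem 3.2.** By Lemma 2.3, the first layer supplies a space $\mathcal P_\Lambda$ at a cost of one unit per monomial. Perturbing the input $u$ of a second-layer unit by $v\in\mathcal P_\Lambda$ changes its output by the product $\sigma'(u)v$, to first order. We use these products to prescribe a Taylor polynomial at the origin. We then dilate the variable, so that the Taylor remainder disappears.

The obstacle is the unperturbed term $\sigma(u)$, since subtracting it from each unit would double the second layer. In part (i) we make these terms cancel each other up to degree $d$. In part (ii) many units share the same $u$, and each also delivers a monomial of high degree. The outgoing weights then set the high-degree coefficients of the target. Once they are fixed, the low-degree coefficients are set by a linear system in the incoming weights.

**Proof of Theorem 3.2(i).** Put $k=\lfloor d/s\rfloor$ and $K=\binom{n+k}{n}$. Let
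$$Q=\{0,\dots,s-1\}^n,\qquad\Lambda=Q\cup\{se_1,\dots,se_n\},$$
where the $e_i$ are the standard basis vectors. Then $\Lambda$ is a lower set with $s^n+n$ elements. It suffices to show that every scalar $f\in\mathcal P_{\le d}$ lies in $\mathcal F(\Lambda,K)$, since each output can be given its own $K$ units.

Choose a set $Z\subseteq\mathbb R^n$ of $K$ points on which interpolation by $\mathcal P_{\le k}$ is uniquely solvable. After translating $Z$, we may assume that none of its Lagrange basis polynomials vanishes at $0$. Their values $c_z\ne0$ at the origin satisfy
$$\sum_{z\in Z}c_z\,p(z)=p(0)\qquad\text{for all }p\in\mathcal P_{\le k}. \tag{2}$$
Write $y=(x_1^s,\dots,x_n^s)$. For $v=(v_z)_{z\in Z}\in\mathcal P_Q^K$ near $0$, define
$$\rho_v(x)=\sum_{z\in Z}c_z\,\sigma\big(z\cdot y+v_z(x)\big),\qquad\Phi(v)=T_d\rho_v\in\mathcal P_{\le d}.$$
The map $\Phi$ is smooth near $0$. By (2) and $\sigma(0)=0$, we have $\rho_0(x)=O(\|y\|^{k+1})=O(\|x\|^{s(k+1)})$. Since $s(k+1)>d$, it follows that $\Phi(0)=0$.

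We claim that the derivative
$$\Phi'(0)v=T_d\sum_{z\in Z}c_z\,\sigma'(z\cdot y)\,v_z$$
is surjective. Given $|\alpha|\le d$, write $\alpha=s\beta+\gamma$ with $\gamma\in Q$. Then $|\beta|\le k$. By the choice of $Z$, there are numbers $a_z$ such that, for $|\beta'|\le k$, the sum $\sum_za_zz^{\beta'}$ equals $1$ if $\beta'=\beta$ and $0$ otherwise. Hence
$$\sum_za_z\,\sigma'(z\cdot y)=\frac{\sigma^{(|\beta|+1)}(0)}{\beta_1!\cdots\beta_n!}\,y^\beta+O(\|y\|^{k+1}).$$
For $v_z=(a_z/c_z)x^\gamma$, the polynomial $\Phi'(0)v$ is therefore a non-zero multiple of $x^\alpha$. This proves the claim.

Choose a compact neighbourhood $V$ of $0$ and a radius $r_0>0$ so small that all arguments of $\sigma$ in $\rho_v(x)$ lie in $I$ for $v\in V$ and $\|x\|\le r_0$. By compactness, there is a constant $C$ such that
$$|\rho_v(x)-\Phi(v)(x)|\le C\|x\|^{d+1}\qquad(v\in V,\ \|x\|\le r_0). \tag{3}$$
By the submersion theorem, $\Phi(V)$ is a neighbourhood of $0$.

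The polynomials $t^df(x/t)$, for $0<t\le1$, have bounded coefficients. So there are a fixed $\delta>0$ and points $v(t)\in V$ with $\Phi(v(t))(x)=\delta t^df(x/t)$. By (3),
$$\delta^{-1}t^{-d}\rho_{v(t)}(tx)=f(x)+O(t)$$
uniformly on $X$ as $t\to0$. The left side belongs to $\mathcal F(\Lambda,K)$, and hence so does $f$. ∎

**Proof of Theorem 3.2(ii).** *Choice of parameters.* Put $\kappa=(1-\nu)^{1/n}$. Fix an integer $k>\nu/(\kappa\mu)$, and then an integer $B\ge2$ with $\nu(1+B^{-n})^k<\nu+\eta$. Let
$$\ell=B^k,\qquad Q=\{0,\dots,\ell-1\}^n,\qquad G=|Q|=B^{nk}.$$
None of these depends on $d$.

Put $a=\lceil\kappa d\rceil$. Tile $\mathbb N^n$ by the cubes $o+Q$ with $o\in\ell\,\mathbb N^n$. Let $o_1+Q,\dots,o_r+Q$ be those that meet the shell $\{a\le|\alpha|\le d\}$. Then $|o_j|\le d$. These cubes cover the shell and lie in $\{a-n\ell\le|\alpha|\le d+n\ell\}$, so
$$rG=(1-\kappa^n+o(1))D=(\nu+o(1))D.$$

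Let $m'=\lceil\mu D/G\rceil$. Adding outputs only makes the task harder, so we may assume $m=m'G$. The ratio $\theta=m'/r$ tends to $\mu/\nu<1$. For large $d$, Corollary 5.3 therefore provides $\Lambda$, $c_j$ and $u_j$, with
$$|\Lambda|\le\Big(\frac\mu\nu(1-\nu)+o(1)\Big)D.$$
Put $N_2=r(B^n+1)^k=rG(1+B^{-n})^k$. For large $d$, both $|\Lambda|-1$ and $N_2$ satisfy the bounds in the theorem. By Lemma 2.3, it remains to show that $\mathcal P_{\le d}^m\subseteq\mathcal F(\Lambda,N_2)$.

*The second layer.* Write $o_j=o_{j,1}+\dots+o_{j,k}$, where $o_{j,i}\in\mathbb N^n$ and $|o_{j,i}|\le\lceil d/k\rceil$. Define
$$\Gamma_{j,i}=o_{j,i}+B^{i-1}\{0,\dots,B-1\}^n .$$
By expansion in base $B$, addition is a bijection from $\Gamma_{j,1}\times\dots\times\Gamma_{j,k}$ onto $o_j+Q$. Every $\gamma\in\Gamma_{j,i}$ has $|\gamma|\le\lceil d/k\rceil+n\ell$. By the choice of $k$, this is less than $\theta a$ for large $d$, so $\Gamma_{j,i}\subseteq\Lambda$.

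Take any $c_{j,\omega}\in\mathbb R^m$ and $v_{j,\omega}\in\mathcal P_\Lambda$, for $1\le j\le r$ and $\omega\in Q$, and set
$$\Psi_{c,v}=\sum_{j,\omega}c_{j,\omega}\,\sigma'(u_j)\,v_{j,\omega}.$$
Since $u_j(0)=0$, we have $u_j(tX)\subseteq I$ for small $t>0$. For each $j$, apply Lemma 5.4 with the polynomials $u_j(tx)$ and $t^{1-a}v_{j,\omega}(tx)$. Summing over $j$ gives
$$\sum_{j,\omega}c_{j,\omega}\,\sigma^{(k)}\big(u_j(tx)\big)\,x^{o_j+\omega}+t^{1-a}\,\Psi_{c,v}(tx)\ \in\ \mathcal F(\Lambda,N_2). \tag{4}$$

*The linear system.* Call $c=(c_{j,\omega})$ *good* if the linear map $v\mapsto T_{a-1}\Psi_{c,v}$ is onto $\mathcal P_{\le a-1}^m$. A good $c$ exists. Indeed, divide $\mathbb R^m$ into $G$ blocks of size $m'$, indexed by $\omega\in Q$, and let $c_{j,\omega}$ equal $c_j$ in block $\omega$ and $0$ elsewhere. The map is then a direct sum of $G$ copies of the surjection in Corollary 5.3. By Section 2.2, the good $c$ are dense.

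Fix a good $c$ and any $g\in\mathcal P_{\le a-1}^m$. Using a linear right inverse, choose $v(t)$, bounded for $0<t\le1$, such that
$$T_{a-1}\Psi_{c,v(t)}(x)=t^{a-1}g(x/t).$$
Since $v(t)$ is bounded, Taylor's theorem gives $t^{1-a}\Psi_{c,v(t)}(tx)=g(x)+O(t)$ uniformly on $X$. Letting $t\to0$ in (4), we obtain
$$\sigma^{(k)}(0)\sum_{j,\omega}c_{j,\omega}\,x^{o_j+\omega}+g\ \in\ \mathcal F(\Lambda,N_2). \tag{5}$$
The set $\mathcal F(\Lambda,N_2)$ is closed, so (5) holds for every $c$, good or not. The cubes cover the shell and $\sigma^{(k)}(0)\ne0$, so every $f\in\mathcal P_{\le d}^m$ has the form (5). ∎

**Proof of Theorem 3.1.** For $m\le D$ we have $2\sqrt{mD}-m\ge\sqrt D\to\infty$. The lower bound therefore follows from Lemma 5.1.

For the upper bound, it suffices by compactness to consider sequences with $d\to\infty$ and $m/D\to\mu_0\in[0,1]$.

If $\mu_0=0$, take $s=\lceil(mD)^{1/(2n)}\rceil$ in Theorem 3.2(i). Then $s\to\infty$ and $s/d\to0$. Hence $N_1\sim s^n\sim\sqrt{mD}$ and $N_2\sim mD/s^n\sim\sqrt{mD}$. This suffices, since $m=o(\sqrt{mD})$.

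If $0<\mu_0<1$, apply Theorem 3.2(ii) with $\mu\in(\mu_0,1)$ and $\nu=\sqrt\mu$. It uses at most $(2\sqrt\mu-\mu+2\eta)D$ units. Now let $\mu\downarrow\mu_0$ and $\eta\downarrow0$.

If $\mu_0=1$, use the $D-1$ units of Lemma 2.3, which suffice for every $m$.

Finally, let $m\ge D-1$, and let the coordinates of $f$ include all $D-1$ non-constant monomials. Linear independence persists under small uniform perturbations. So the coordinates of any network close to $f$, together with the constant $1$, span a space of dimension at least $D$. This dimension is at most $N_L+1$, and hence $N_L\ge D-1$. ∎

**Proof of Theorem 3.3.** *Upper bound.* Let $\Lambda=\{|\alpha|\le\lceil d/2\rceil\}$ and $K=|\Lambda|$. Any $f\in\mathcal P_{\le d}$ is a quadratic form in the $K$ monomials of $\mathcal P_\Lambda$. Diagonalizing it gives $f=\sum_{j=1}^Kc_ju_j^2$ with $u_j\in\mathcal P_\Lambda$. With $w=\sum_jc_ju_j$, we have
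$$\sum_{j=1}^Kc_j\,\sigma(tu_j)-t^{-1}\sigma(t^2w)=\tfrac12\sigma''(0)\,t^2f+O(t^3).$$
So $f\in\mathcal F(\Lambda,K+1)$, and $2K$ units suffice by Lemma 2.3.

*Lower bound.* Let $N=N_\sigma(n,d,1)$. Consider a scalar network $\rho$ with at most $N$ hidden units, and translate one of its regular points to the origin. We compute in the ring $R$ of polynomials modulo terms of degree greater than $d$. For $g\in R$, let $[g]$ be the part of $g$ of degree greater than $h$. These parts form an ideal whose square is zero, because $2h+2>d$.

Let $z_j,y_j\in R$ be the Taylor polynomials of the input and output of unit $j$, with constant terms removed. By regularity, $y_j=s_j(z_j)$ for a univariate polynomial $s_j$ of degree at most $d$ with $s_j(0)=0$. Put $p_j=z_j-[z_j]\in\mathcal P_{\le h}$. Since $[z_j]^2=0$, we have $y_j=s_j(p_j)+s_j'(p_j)[z_j]$, and so
$$[y_j]=[s_j(p_j)]+s_j'(p_j)\,[z_j].$$
In the first layer $[z_j]=0$, because $h\ge1$. In later layers, $[z_j]$ is a linear combination of the $[y_i]$ of the preceding layer. By induction, all $[y_j]$ lie in the ideal generated by the elements $[s_i(p_i)]$. Padding with zero terms if necessary, we get
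$$[T_d\rho]=\sum_{j=1}^N\lambda_j\,[s_j(p_j)]\qquad\text{with }\lambda_j\in R.$$
Terms of $\lambda_j$ of degree greater than $h$ contribute nothing, so we may take $\lambda_j\in\mathcal P_{\le h}$.

Thus, at any regular point, the degree-$d$ Taylor term of $\rho$ lies in the image $\mathcal V$ of one fixed polynomial map. Its variables are the coefficients of the $\lambda_j$, $p_j$ and $s_j$, and there are at most $N\big(2\binom{n+h}{h}+d\big)$ of them.

Now let $f$ be homogeneous of degree $d$. It is a uniform limit of networks with at most $N$ hidden units, and by passing to a subsequence we may fix their widths. The degree-$d$ Taylor term of $f$ at every point is $f$ itself. By Lemma 5.5, $f$ lies in the closure of $\mathcal V$. So $\mathcal V$ is dense in a space of dimension $\binom{n+d-1}{d}$, and (T2) gives the stated bound. ∎

## 6 Conclusion and Further Remarks

For a fixed number of inputs and large degree, the number of weights is asymptotically the only obstruction to approximating all polynomial maps with few hidden units. A second hidden layer reaches this limit, and further layers do not improve the leading term. For fixed odd degree and many inputs there is a further obstruction, which no depth removes.

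Our constructions use weights that grow as the error tends to zero, so they make no claim about numerical stability. We have not determined the leading constant in Theorem 3.3, or how fast $d$ must grow with $n$ for the formula of Theorem 3.1 to hold.

Our networks connect only consecutive layers. If skip connections are allowed, then for $m=1$ and fixed $n$, counting weights forces only about $\sqrt{2D}$ units. What is the exact analogue of Theorem 3.1 for such networks, over the whole range of $m$?

## A Cyclic interpolation and the proof of Lemma 5.2

If $a\le s$, take all $u_j=0$ and let the $c_j$ span $\mathbb R^m$. Otherwise write $a=qs+e$ with $q\ge1$ and $1\le e\le s$, and put $w=\lceil me/s\rceil$. The hypothesis $rs\ge ma$ gives $r\ge mq+w$. Setting the surplus $c_j$ to zero, we may assume $r=mq+w$.

*Removing $\psi$.* Take $u_j=\tau p_j$, where $p_j\in\operatorname{span}(x,\dots,x^s)$ and $\tau\ne0$. Index the rows of the linear map by triples $(i,k,l)$, where row $(i,k,l)$ gives the coefficient of $x^{ks+l}$ in coordinate $i$. Here $1\le i\le m$, $0\le k\le q$ and $0\le l<s$, with $l<e$ when $k=q$.

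For $k'<k$, the polynomial $p_j^{k'}v_j$ has degree less than $ks$. Hence row $(i,k,l)$, divided by $\tau^k\psi_k$, converges as $\tau\to0$ to the functional
$$(v_j)\mapsto\text{the coefficient of }x^{ks+l}\text{ in }\sum_jc_j^{[i]}\,p_j^k\,v_j, \tag{6}$$
where $c_j^{[i]}$ is coordinate $i$ of $c_j$. Full row rank is an open condition. It therefore suffices to choose the $c_j$ and $p_j$ so that the functionals (6) are linearly independent.

*Reversing coefficients.* Put $\tilde p_j=x^sp_j(1/x)$ and $\tilde v_j=x^{s-1}v_j(1/x)$. Both range over all polynomials of degree less than $s$, which we identify with the ring $R=\mathbb R[x]/(x^s)$. Let $\langle f,g\rangle$ be the coefficient of $x^{s-1}$ in $fg$. This pairing on $R$ is non-degenerate, and (6) equals
$$\sum_jc_j^{[i]}\,\langle x^l\tilde p_j^{\,k},\tilde v_j\rangle.$$

Suppose that the combination of these functionals with coefficients $\lambda_{ikl}$ vanishes. Define $F_i(Y)=\sum_{k,l}\lambda_{ikl}\,x^lY^k\in R[Y]$. By non-degeneracy,
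$$\sum_{i=1}^mc_j^{[i]}\,F_i(\tilde p_j)=0\ \text{ in }R\qquad(1\le j\le r). \tag{7}$$
Each $F_i$ has degree at most $q$ in $Y$. Its coefficient of $Y^q$, which we call $\lambda_i$, has degree less than $e$ in $x$. We now choose the $c_j$ and $\tilde p_j$ so that (7) forces every $F_i$ to vanish.

*The choice.* Let $S_i\subseteq\{1,\dots,s\}$ consist of the residues modulo $s$ of $(i-1)e+1,\dots,ie$. Then $|S_i|=e$, and each element of $\{1,\dots,s\}$ lies in at most $w$ of the sets $S_1,\dots,S_m$. Put
$$\pi_i=\prod_{\xi\in\{1,\dots,s\}\setminus S_i}(x-\xi),$$
a polynomial of degree $s-e$. Choose distinct non-zero reals $\theta_1,\dots,\theta_{q-1}$ that differ from every $\pi_i(0)$. Assign the $mq+w$ indices $j$ as follows.

- For each $i$, use $q$ indices with $c_j$ equal to the $i$-th standard basis vector, and with $\tilde p_j$ equal to $\pi_i,\theta_1,\dots,\theta_{q-1}$ in turn.
- For each $b=0,\dots,w-1$, use one index with $c_j=(1^b,2^b,\dots,m^b)$ and $\tilde p_j=0$.

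For indices of the first kind, (7) says that $F_i$ vanishes at $\pi_i,\theta_1,\dots,\theta_{q-1}$. The pairwise differences of these elements are units of $R$. Repeated division therefore gives
$$F_i(Y)=\lambda_i\,(Y-\pi_i)(Y-\theta_1)\cdots(Y-\theta_{q-1}).$$

For indices of the second kind, we cancel the non-zero constant $(-1)^q\theta_1\cdots\theta_{q-1}$ from (7) and obtain
$$\sum_{i=1}^mi^b\,\lambda_i\pi_i=0\qquad(0\le b<w).$$
Each $\lambda_i\pi_i$ has degree at most $(e-1)+(s-e)<s$. So these identities hold in $\mathbb R[x]$, and not only in $R$.

Evaluate them at $\xi\in\{1,\dots,s\}$. We have $\pi_i(\xi)\ne0$ exactly when $\xi\in S_i$, which happens for at most $w$ values of $i$. The corresponding Vandermonde columns $(i^b)_{0\le b<w}$ are linearly independent. Hence $\lambda_i(\xi)=0$ whenever $\xi\in S_i$. Each $\lambda_i$ thus has $e$ roots and degree less than $e$. It follows that $\lambda_i=0$ and $F_i=0$ for all $i$. ∎

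## B Convergence of derivatives and the proof of Lemma 5.5

For a network of the given widths with weights $W$, let $\Omega_W$ be its set of regular points. The complement of $\Omega_W$ is the union of the boundaries of finitely many closed sets, namely the sets on which the input of a given unit equals a given element of $E$. These boundaries are closed, nowhere dense and definable. So $\Omega_W$ is open, and it has full measure by (T2). By (T1), the set $\Omega_W$ and the derivatives of order at most $d$ of the network on it are definable jointly in $W$ and $x$.

Fix a cube $X_0\subseteq X$ of side length $r>0$, with edges parallel to the axes. Let $W_i$ be the weights of $\rho_i$. We show by induction on $|\alpha|\le d$ that $\partial^\alpha(\rho_i-f)\to0$ in measure on $X_0$. The case $\alpha=0$ holds by assumption.

Suppose that $|\alpha|<d$ and that $\varphi_i=\partial^\alpha(\rho_i-f)$ tends to $0$ in measure. Fix a coordinate $l$ and numbers $\delta,\eta>0$, and consider
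$$A_i=\{x\in X_0\cap\Omega_{W_i}:\ |\varphi_i(x)|\le\eta,\ \ |\partial_l\varphi_i(x)|>\delta\}.$$
By (T4), each line parallel to the $l$-th axis meets $A_i$ in at most $K$ points and intervals. Here $K$ does not depend on the line or on $i,\delta,\eta$. By the mean value theorem, each such interval has length at most $2\eta/\delta$. Fubini's theorem gives
$$\operatorname{vol}\{x\in X_0:|\partial_l\varphi_i|>\delta\}\le\operatorname{vol}\{x\in X_0:|\varphi_i|>\eta\}+\frac{2K\eta}{\delta}\,r^{n-1}.$$
Letting $i\to\infty$ and then $\eta\to0$ completes the induction.

It follows that $\max_{|\alpha|\le d}|\partial^\alpha(\rho_i-f)|$ tends to $0$ in measure on $X_0$. Its infimum over $X_0\cap\Omega_{W_i}$ therefore tends to $0$, and we choose $\xi_i$ at which its value is within $1/i$ of that infimum. ∎
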